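# Error Exponents for Identifying Arbitrary Finite-State Channels: Existence and Computability

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the design of probing signals for identifying one of finitely many known finite-state channels. The alphabets are finite, the state is hidden, and no indecomposability or positivity is assumed. We prove that the least Bayesian error probability has an exponent, both without feedback and with feedback. The convergence obeys a computable bound that depends only on the number of states and on the smallest nonzero probability in the model. For rational data, both exponents can therefore be computed to any accuracy. So can the best exponent of feedback policies that do not know the probing time. In contrast, no algorithm approximates the Stein exponent of two such channels.**

**We also ask when feedback increases the exponent. For any number of memoryless channels with positive transition probabilities, it does so exactly when the open-loop exponent lies below the pairwise Chernoff bound. For two finite-state channels, the question is undecidable.**

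***Index Terms*—Bayesian hypothesis testing, computability, error exponent, feedback, finite-state channel, max-plus algebra, method of types, signal selection.**

## I. Introduction

When one of finitely many laws generates independent observations, the least probability of naming the wrong law decays exponentially, at the rate given by Chernoff's theorem [4]. Suppose now that the observations are the outputs of a channel whose inputs we choose. Each hypothesis is then a channel, and the rate depends on how we probe it. This is the finite-hypothesis channel identification problem of Mitran and Kavčić [15]. We distinguish three classes of policies.

*Open-Loop Policies:* All $n$ inputs are fixed in advance.

*Feedback Policies:* Each input may depend on the earlier outputs and on the probing time $n$.

*Horizon-Free Policies:* Each input may depend on the earlier outputs, but one policy must serve every $n$.

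For memoryless channels, the open-loop exponent was found in [15]. That work also showed that Markov feedback does not help with two hypotheses, and Hayashi [11] extended this to all feedback policies. Nitinawarat, Atia, and Veeravalli [16] gave bounds for more hypotheses and an example in which feedback helps. Building on [13], Vijayan [20] expressed the feedback exponent as the value of a differential game. For channels with memory, a remark in [15] gives the exponent of a fixed irreducible Markov policy on Markov channels.

Our objective is the optimal exponent for general finite-state channels [9]. These include intersymbol interference, Markov fading, and targets that probing alters irreversibly. The memoryless analysis uses additive log-likelihoods, and it can be applied blockwise to channels that forget their state uniformly. A general channel need not forget, and Chernoff's bound can then be loose even without an input. For example, test a memoryless source against a mixture of two others whose Chernoff distances from it are equal but attained at different tilts. In this generality it is not evident that the optimal error probability has an exponent at all.

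We show that, for every finite family of finite-state channels, the optimal open-loop and feedback exponents exist and are approached at a computable rate (Theorems 2 and 3). For rational data, these two exponents and the horizon-free exponent are computable (Theorem 4). The algorithms are far from practical, and we give no single-letter formula.

Other long-run quantities of the same models behave differently. No algorithm approximates the capacity of a finite-state channel with a given initial state [8], or the average reward of a partially observed decision process [14]. We show that the Stein exponent cannot be approximated either. The distinction drawn in [15] between Bayesian and Kullback–Leibler criteria thus becomes one between a solvable and an unsolvable design problem.

The closest mathematical results concern matrix products. Daviaud, Guillon, and Merlet [7], using [5], approximate the least growth rate of max-plus products chosen by one player. Asarin *et al.* [2] introduced two-player matrix multiplication games, and Akian *et al.* [1] approximate their value under strict positivity. These works concern the norm of a product, for which subadditivity supplies the limit. Identification requires two players, arbitrary zeros, and a payoff governed by the *second* largest likelihood. Theorem 1 covers this situation.

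Section II introduces types for hidden-state channels and defines the exponents. Sections III and IV treat open-loop and feedback policies. Section V determines when feedback helps for positive memoryless channels. Section VI gives two examples that mark the limits of computation, and Section VII concludes. The Appendix proves Theorem 1.

## II. Preliminaries

The alphabets $\mathcal X,\mathcal Y$ and the hypothesis set $\mathcal H$ are finite, with $|\mathcal H|\ge2$. Logarithms are to base 2. Channel $h$ has a finite state set $\mathcal S_h$, a law $P^h[y,s'\mid x,s]$, a known initial state distribution, and positive prior probability. Let $\mathcal S$ be the disjoint union of the $\mathcal S_h$, and let $d=|\mathcal S|$.

We collect the laws in block-diagonal $d\times d$ matrices $A(x,y)$ with entries $P^h[y,s'\mid x,s]$. The row vector $v_0$ is the joint law of the hypothesis and the initial state. Fix an integer $L\ge1$ such that all nonzero entries of $v_0$ and of the $A(x,y)$ are at least $2^{-L}$.

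For a nonnegative row vector $v$, put
$$\operatorname{err}(v)=\min_h\sum_{s\notin\mathcal S_h}v_s .$$
Given a deterministic policy $\sigma$ and $y\in\mathcal Y^n$, let $A(\sigma,y)=A(x_1,y_1)\cdots A(x_n,y_n)$, where the $x_t$ are the inputs selected by $\sigma$. The maximum *a posteriori* detector has error probability
$$P_e^n(\sigma)=\sum_{y\in\mathcal Y^n}\operatorname{err}\big(v_0A(\sigma,y)\big).\tag{1}$$
This is nonincreasing in $n$. For a randomized policy, the error probability is an average of (1) over deterministic policies.

### A. Max-Plus Games and Types

For vectors and matrices over $\mathbb R\cup\{-\infty\}$, write $(w\otimes B)_j=\max_i(w_i+B_{ij})$. The symbol $|\cdot|$ applied to a vector is the maximum norm. Equal infinities are at distance zero, and an empty maximum is $-\infty$. A scalar added to a vector or matrix is added to every entry.

A *game of dimension $d$* has a finite set of actions. Each action $a$ has a finite nonempty set $\mathcal B(a)$ of $d\times d$ matrices whose finite entries lie in $[-1,1]$. In each round the minimizer picks $a$, the maximizer picks $B\in\mathcal B(a)$, and the position moves from $w$ to $w\otimes B$. Put
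$$Tf(w)=\min_a\max_{B\in\mathcal B(a)}f(w\otimes B).$$
Then $T^ng$ is the value of $n$ rounds with terminal payoff $g$. A payoff $g$, which may take the value $-\infty$, is *admissible* if it is nondecreasing, $g(w+c)=g(w)+c$ for real $c$, and $g(tw)=tg(w)$ for $t>0$. The first two properties make $g$ and all $T^ng$ 1-Lipschitz.

*Theorem 1:* There are computable integers $m(d)$ and $n_0(d,\epsilon)$ with the following property. For every game of dimension $d$, every admissible $g$, every $w$, and all multiples $n,n'\ge n_0(d,\epsilon)$ of $m(d)$,
$$\Big|\tfrac1nT^ng(nw)-\tfrac1{n'}T^{n'}g(n'w)\Big|\le\epsilon .\qquad\square$$

*Proof:* See the Appendix. ■

We now associate a game with the channels. Fix a block length $N$. The actions are the deterministic policies of length $N$. The *type* of $y\in\mathcal Y^N$ under action $a$ is the matrix $\tau=\lfloor\log A(a,y)\rfloor$, taken entrywise. There are at most $\Theta=(NL+2)^{d^2}$ types. A type $\tau$ shared by $k\ge1$ sequences contributes to $\mathcal B(a)$ the matrix
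$$B=(\tau+\log k)/(NL).$$
Its finite entries lie in $[-1,0]$, because $\sum_yA(a,y)$ is stochastic.

The initial position $w_0$ equals $0$ on the support of $v_0$ and $-\infty$ elsewhere. We write $w_j$ for the position after $j$ rounds. The payoff is
$$g(w)=\max\{\min(w_s,w_{s'}) : s,s'\text{ belong to different channels}\}.\tag{2}$$
It is admissible, and
$$2^{g(\log v)}\le\operatorname{err}(v)\le d\,2^{g(\log v)}.\tag{3}$$
Let $\kappa=\log(2d\Theta)$, so that $\kappa/N\to0$ as $N\to\infty$.

*Lemma 1:*

1) Every strategy of the minimizer yields a policy $\sigma$ such that, for all $j$,
$$\log P_e^{jN}(\sigma)\le NL\max g(w_j)+(j+1)\kappa,$$
where the maximum is over the plays of that strategy.

2) For every deterministic policy $\sigma$ and weights $\alpha_i\ge0$, the minimizer has a strategy whose plays satisfy, for all $j$,
$$\alpha_j2^{NLg(w_j)}\le2^L\sum_i\alpha_iP_e^{iN}(\sigma).$$

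In both parts, open-loop policies correspond to fixed sequences of actions in $\mathcal X^N$. □

*Proof:* Suppose the blocks of $y$ have types $\tau_1,\dots,\tau_j$ with multiplicities $k_1,\dots,k_j$. Each coordinate of $v(y)=v_0A(\sigma,y)$ is a sum over $d^j$ state sequences at the block boundaries. Bounding this sum by means of its largest term and using (3) gives
$$2^{-L}2^{NLg(w_j)}\le k_1\cdots k_j\operatorname{err}(v(y))\le d(2d)^j2^{NLg(w_j)}.\tag{4}$$

1) Let the policy follow the strategy, reading the observed types as the maximizer's moves. Sum the upper bound in (4) over the at most $\Theta^j$ sequences of types.

2) For a history $y$ of $j$ blocks, let
$$\Psi(y)=\sum_{i\ge j}\alpha_i\sum_{y'}\operatorname{err}(v(y')),$$
where $y'$ runs over the extensions of $y$ to $i$ blocks. The minimizer keeps a fictitious history and acts as $\sigma$ would. When the maximizer picks a type of multiplicity $k$, the minimizer appends the block of that type for which $\Psi$ is least. This divides $\Psi$ by at least $k$. Hence
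$$\alpha_jk_1\cdots k_j\operatorname{err}(v(y))\le\sum_i\alpha_iP_e^{iN}(\sigma),$$
and the lower bound in (4) finishes the proof. ■

### B. Error Exponents and Definitions

Let $P_o^n$ and $P_f^n$ be the minima of (1) over open-loop and feedback policies.

*Definition 1:* The *open-loop* and *feedback error exponents* are
$$E_o=\lim_{n\to\infty}-\tfrac1n\log P_o^n,\qquad E_f=\lim_{n\to\infty}-\tfrac1n\log P_f^n .$$
Such a limit *exists effectively* if it exists in $[0,\infty]$ and there is a computable function $n^*(d,L,\epsilon)$ such that every term with $n\ge n^*$ is within $\epsilon$ of it. □

For rational data, (1) can be minimized by finite search. A limit that exists effectively can then be computed to any accuracy. It is infinite exactly when the error probability vanishes at time $n^*$.

*Definition 2:* The *horizon-free error exponent* is
$$E_{hf}=\sup_\sigma\liminf_{n\to\infty}-\tfrac1n\log P_e^n(\sigma).\qquad\square$$

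This is the criterion of [15, Definition 2], with a lower limit so that every policy is allowed.

*Lemma 2:* Let $P^n$ be $P_o^n$ or $P_f^n$. Suppose that from $(d,L,\epsilon)$ one can compute $p$ and $n_1$ such that $-\frac1n\log P^n$ varies by at most $\epsilon$ over the multiples $n\ge n_1$ of $p$. Then its limit exists effectively. □

*Proof:* The sequence $a_n=-\log P^n$ is nondecreasing, and each term is infinite or at most $L(n+1)$. If $n$ lies between consecutive multiples $n^-\ge n_1$ and $n^+$ of $p$, then $a_{n^-}/n^+\le a_n/n\le a_{n^+}/n^-$. Thus $a_n/n$ is within $2Lp/n^-$ of the interval spanned by the values at the multiples. This is an effective Cauchy criterion. ■

## III. The Open-Loop Error Exponent

Without feedback, the maximizer in effect sees the whole input sequence before choosing any type. Theorem 1 therefore does not apply directly. We first absorb the maximizer's choices into the position.

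*Theorem 2:* For every finite family of finite-state channels, $E_o$ exists effectively. □

*Proof:* For input blocks $\mathbf x=(x_1,\dots,x_j)$ with $x_t\in\mathcal X^N$, let
$$O(\mathbf x)=\max_{B_t\in\mathcal B(x_t)}g(w_0\otimes B_1\otimes\cdots\otimes B_j),\qquad O_j=\min_{\mathbf x}O(\mathbf x).$$
Lemma 1, with a single nonzero weight, gives
$$|\log P_o^{jN}-NL\,O_j|\le L+(j+1)\kappa.\tag{5}$$

*Part 1:* We approximate $O(\mathbf x)$ by an expression in scalar path weights. For pairs of states $\alpha=(i,i')$ and $\alpha'=(k,k')$, put
$$C(x,\alpha,\alpha')=\{(B_{ik},B_{i'k'}):B\in\mathcal B(x)\}\cap\mathbb R^2 .$$
Call a pair *initial* if its states lie in the support of $v_0$ and in different channels. By (2), $O(\mathbf x)$ is the maximum of $\min(c_1,c_2)$ over all $\alpha_0,\dots,\alpha_j$ with $\alpha_0$ initial and all $c\in\sum_tC(x_t,\alpha_{t-1},\alpha_t)$.

Let $j=J\ell$, and cut $\mathbf x$ into $J$ segments of $\ell$ blocks. Fix the pairs $\beta_k=\alpha_{k\ell}$ at the cuts. The feasible $c$ then form a sum $Z_1+\dots+Z_J$ of finite subsets of $[-\ell,0]^2$.

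Suppose these sets are nonempty. By the Shapley–Folkman lemma [18], each point in the convex hull of their sum can be written as $\sum_kz_k$, with $z_k\in\operatorname{conv}Z_k$ for all $k$ and $z_k\in Z_k$ for all but two $k$. Passing to the hull thus raises the maximum by at most $2\ell$. By the minimax theorem, the maximum over the hull is
$$\min_{s\in[0,1]}\sum_{k=1}^J\max_{c\in Z_k}\big(sc_1+(1-s)c_2\big).$$
The sum is $j$-Lipschitz in $s$, so restricting $s$ to $\{0,1/J,\dots,1\}$ adds at most $\ell$.

Let $M_s(x)$ be the matrix indexed by pairs whose $(\alpha,\alpha')$ entry is the maximum of $sc_1+(1-s)c_2$ over $C(x,\alpha,\alpha')$. Let $M^{k,s}$ be the max-plus product of the $M_s(x_t)$ along segment $k$. We have shown that
$$\Big|O(\mathbf x)-\max_\beta\min_s\sum_{k=1}^JM^{k,s}_{\beta_{k-1}\beta_k}\Big|\le3\ell,\tag{6}$$
where $\beta_0$ is initial and $s$ ranges over the grid. A sequence $\beta$ with an empty $Z_k$ contributes $-\infty$ to both terms.

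*Part 2:* We build the $J$ segments in parallel. Consider the game whose position is the whole array $(M^{k,s})$, of dimension $J(J+1)d^4$. Initially every $M^{k,s}$ is the max-plus identity. An action is a tuple $(x^1,\dots,x^J)$ of input blocks, and it replaces each $M^{k,s}$ by $M^{k,s}\otimes M_s(x^k)$. This map is max-plus linear, with finite coefficients in $[-1,0]$. The maximizer has no choice.

Take as payoff $1/J$ times the second term in (6), which is admissible. If $\tilde O_\ell$ is the value of $\ell$ rounds, then
$$\big|O_{J\ell}/(J\ell)-\tilde O_\ell/\ell\big|\le3/J.\tag{7}$$
The initial position is unchanged by scaling, so Theorem 1 applies to $\tilde O_\ell/\ell$. Choose $N$ and $J$ so that $\kappa/N$ and $L/J$ are small, and then take $\ell$ large. Inequalities (5) and (7) give the hypothesis of Lemma 2. ■

## IV. Error Exponents With Feedback

### A. Known Probing Time

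*Theorem 3:* For every finite family of finite-state channels, $E_f$ exists effectively. □

*Proof:* Apply Lemma 1 to an optimal strategy and to an optimal policy. This gives
$$|\log P_f^{jN}-NL\,T^jg(w_0)|\le L+(j+1)\kappa .$$
Choose $N$ with $\kappa/N\le\epsilon/8$. Since $jw_0=w_0$, Theorem 1 shows that $T^jg(w_0)/j$ varies by at most $\epsilon/(4L)$ over the multiples of $m(d)$ beyond a computable threshold. If also $j\ge8L/\epsilon$, then $-\log P_f^{jN}/(jN)$ varies by at most $\epsilon$. Lemma 2 applies. ■

*Remark:* Changing $v_0$ without changing its support alters (1) by a bounded factor. The exponents therefore do not depend on the prior.

### B. Unknown Probing Time

*Theorem 4:* There is an algorithm that, given a finite family of finite-state channels with rational data, decides whether $E_{hf}$ is finite and, if so, computes it to any prescribed accuracy. □

*Proof:* If $E_f=\infty$, some policy makes no error after a finite time, and $E_{hf}=\infty$. Otherwise $0\le E_{hf}\le E_f\le L$. Theorem 3 decides which case holds. Assume the second.

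Fix $\epsilon<1/2$ with $1/\epsilon$ an integer, and $N$ with $\kappa/N\le L\epsilon$. For rational $\theta\in[0,1]$, define
$$u_0=g,\qquad u_{j+1}=\max(g,\ \theta+Tu_j).$$
Thus $u_j$ is the value for the payoff $\max_{t\le j}g(\hat w_t)$, where $\hat w_t=w_t+\theta t$. It is nondecreasing in $j$.

It is also the value of a game of dimension $2d$ started at $(w,-\infty)$. In that game, ordinary moves send $(w,w')$ to $(w\otimes B+\theta,w')$. The maximizer has an extra stopping move to $(-\infty,\max(w,w'))$, and the payoff is $g(\max(w,w'))$. By Theorem 1, $u_j(jw)/j$ converges uniformly and effectively to a limit $U(w)$ along the multiples of $m=m(2d)$.

*Part 1:* If $U(w_0)>0$, then $E_{hf}\le L\theta$.

Indeed, suppose $E_{hf}>L\theta$. Then $\sum_j2^{NL\theta j}P_e^{jN}(\sigma)$ is finite for some policy, and hence for a deterministic one. By Part 2 of Lemma 1, $u_j(w_0)$ is bounded above, so $U(w_0)\le0$.

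*Part 2:* There is a computable $\zeta=\zeta(d,\epsilon)>0$ such that $U(w_0)<\zeta$ implies $E_{hf}\ge L(\theta-3\epsilon)$.

The set $\mathcal K=([-1,1]\cup\{-\infty\})^d$ has an $\epsilon/4$-net of computable size $\nu$. Let $i^*=\lceil4\nu/\epsilon\rceil$ and $\zeta=\epsilon/(4^{i^*}+1)$. For an integer $K\ge1$, the functions $u_{K\tau}(\tau w)/\tau$ converge uniformly to $KU(w/K)$ as $\tau\to\infty$ through multiples of $m$. Let $\bar U_K$ be this limit clipped to $[0,1]$. It is 1-Lipschitz in $w$ and nondecreasing in $K$.

The sum of $\bar U_K$ over the net lies in $[0,\nu]$. Hence for some $K=4^i$ with $i\le i^*$, passing from $K$ to $4K$ raises this sum by at most $\epsilon/4$. Then $\bar U_{4K}\le\bar U_K+3\epsilon/4$ on $\mathcal K$. For all large multiples $\tau$ of $m$ and all $w\in\tau\mathcal K$, it follows that
$$u_{K\tau}(w)\le\epsilon\tau\quad\Longrightarrow\quad u_{4K\tau}(w)\le2\epsilon\tau.\tag{8}$$

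Since $U(w_0)<\zeta$, we may take $\tau$ so large that also $u_{(K+1)\tau}(w_0)\le\epsilon\tau$. After $\tau$ optimal moves, the minimizer has
$$u_{K\tau}(\hat w_\tau)\le\epsilon\tau.\tag{9}$$
Now $\hat w_\tau\in\tau\mathcal K$, so (8) applies. Let the minimizer make the next $\tau$ moves optimally for horizon $4K\tau$. Then $g(\hat w_t)\le2\epsilon\tau$ for $\tau\le t\le2\tau$, and
$$u_{2K\tau}(\hat w_{2\tau})\le u_{(4K-1)\tau}(\hat w_{2\tau})\le2\epsilon\tau .$$
This is (9) with $2\tau$ in place of $\tau$. Repeating the step gives one strategy with $g(w_t)\le-(\theta-2\epsilon)t$ for all large $t$. Part 1 of Lemma 1 and the monotonicity of $P_e^n$ prove the claim.

*Part 3:* For each $\theta\in\{0,\epsilon,\dots,1\}$, compute $U(w_0)$ to within $\zeta/3$. This certifies either $U(w_0)>0$ or $U(w_0)<\zeta$. Parts 1 and 2 then confine $E_{hf}$ to an interval of length $4L\epsilon$. ■

## V. When Feedback Helps on Memoryless Channels

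In this section the channels are memoryless and $P^h[y\mid x]>0$. Put
$$\phi_x^{hh'}(s)=-\log\sum_yP^h[y\mid x]^sP^{h'}[y\mid x]^{1-s},\qquad\bar E=\min_{h\ne h'}\max_{x}\max_{s\in[0,1]}\phi_x^{hh'}(s).$$
The pairwise bound $E_f\le\bar E$ is [16, Theorem 2]. By [15, Theorem 5] and [16, Theorem 1], inputs of limiting type $Q$ have exponent
$$\min_V\operatorname*{min2}_hD_h(V)=\min_{h\ne h'}\max_{s\in[0,1]}\phi_Q^{hh'}(s),\tag{10}$$
and $E_o$ is the maximum of (10) over $Q$. Here $\operatorname{min2}$ is the second smallest value, $D_h(V)=D(V\|P^h\mid Q)$, and $\phi_Q=\sum_xQ[x]\phi_x$. The channels $V$ are defined on the support of $Q$.

*Theorem 5:* For positive memoryless channels, $E_f=E_o$ if and only if $E_o=\bar E$. If $E_o<\bar E$, a single feedback message naming one input letter already increases the exponent. □

*Proof:* Only the last assertion needs proof. Let $E=E_o<\bar E$, and let $Q$ be optimal. Uniform inputs show that $E\ge\bar E/|\mathcal X|>0$.

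Send $n$ inputs from the support of $Q$ whose type tends to $Q$. Observe the conditional type $V$ of the outputs, and then send $\lfloor\epsilon n\rfloor$ copies of a letter chosen according to $V$. By the method of types, the best choice has exponent at least $\inf_V\Gamma(V)/(1+\epsilon)$, where
$$\Gamma(V)=\max_x\min_{V'}\operatorname*{min2}_h\big\{D_h(V)+\epsilon D(V'\|P^h[\cdot\mid x])\big\}.$$
It suffices to find $\gamma>0$ such that $\Gamma\ge E+\epsilon(E+\gamma)$ for small $\epsilon$. We use the identity
$$sD_h(V)+(1-s)D_{h'}(V)=\phi_Q^{hh'}(s)+D(V\|V_s\mid Q),\tag{11}$$
where $V_s$ is proportional to $(P^h)^s(P^{h'})^{1-s}$.

*Part 1:* At any minimizer $V^*$ in (10), exactly two hypotheses satisfy $D_h(V^*)\le E$.

At least two do. Let $h,h'$ be any such pair, and let $s^*$ maximize $\phi_Q^{hh'}$. The maximum is at least $E>0$, so $0<s^*<1$. By (11),
$$\phi_Q^{hh'}(s^*)=E,\qquad V^*=V_{s^*},\qquad D_h(V^*)=D_{h'}(V^*)=E.$$
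Modulo functions of $x$ alone, $\log(V^*/P^h)$ and $\log(V^*/P^{h'})$ are therefore nonzero vectors pointing in opposite directions. Three vectors cannot be pairwise opposite, which proves the claim.

*Part 2:* On a neighborhood of $V^*$, every other hypothesis has divergence above $E+c$ for some $c>0$. Applying the one-letter form of (11) to $V'$, we get on this neighborhood
$$\Gamma(V)\ge\min\Big\{E+c,\ \max_s\big[sD_h(V)+(1-s)D_{h'}(V)+\epsilon\max_x\phi_x^{hh'}(s)\big]\Big\}.$$
Choose $s'$ with $\max_x\phi_x^{hh'}(s')\ge\bar E$, and put $s''=s^*-\lambda(s'-s^*)$ for small $\lambda>0$. With weights $\lambda/(1+\lambda)$ and $1/(1+\lambda)$, the points $s'$ and $s''$ average to $s^*$. By (11), the corresponding average of the bracket is at least
$$E+\epsilon\,\frac{\lambda\bar E+\phi_Q^{hh'}(s'')}{1+\lambda}.$$
Since $s^*$ is an interior maximum, $\phi_Q^{hh'}(s'')=E-O(\lambda^2)$. The fraction therefore exceeds $E$ for small $\lambda$, independently of $V$ and $\epsilon$.

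Finitely many such neighborhoods cover the compact set of minimizers. Outside them, $\operatorname{min2}_hD_h(V)$ exceeds $E$ by a fixed amount. The required bound follows for small $\epsilon$. ■

For two hypotheses, $E_o=\bar E$ always holds [15]. Theorem 5 says that, among positive memoryless channels, feedback is useless only when the same equality holds.

## VI. Two Examples

Both examples embed a probabilistic automaton in a channel, following the idea of [14] and [8]. Such an automaton has finitely many states, an initial state, a set of accepting states, and a rational stochastic matrix for each letter. Let $\operatorname{acc}(z)$ be the probability that the word $z$ leads to an accepting state. It is undecidable whether some word has $\operatorname{acc}(z)>1/2$ [17], [10]. It is also undecidable whether $\sup_z\operatorname{acc}(z)=1$ [10].

*Proposition 1:* For two finite-state channels with rational data, it is undecidable whether $E_f>E_o$, even when it is known that $E_o=1$. □

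*Proof:* Each channel stores an automaton state and an initially fair bit. The inputs are the letters of the automaton and two markers $\#_0,\#_1$.

- A letter *exposes* the channel with probability $1/2$. Otherwise it advances the automaton.
- The marker $\#_b$ exposes the channel if the automaton is in an accepting state and the stored bit is $b$. Otherwise it resets the automaton.

From the moment of exposure, the channel outputs its own name. Until then, it outputs a fresh fair bit at each step and stores it. With equal priors, the error probability is half the probability of no exposure.

An open-loop marker matches the stored bit with probability $1/2$. Each step thus exposes the channel with conditional probability at most $1/2$, with equality for letters. Hence $E_o=1$.

With feedback, a marker exposes the channel with conditional probability at most $\operatorname{acc}(z)$, where $z$ is the word sent since the last reset. If $\operatorname{acc}\le1/2$ everywhere, then $E_f=1$. If $\operatorname{acc}(z)>1/2$, repeatedly send $z$ followed by the marker that matches the last output. This policy has exponent greater than 1. ■

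Theorem 5 therefore has no decidable counterpart for channels with memory. Nor can the approximation in Theorem 3 be sharpened to exact comparison with a threshold.

For two channels, let $\beta_n(\alpha)$ be the least type-II error over feedback policies and tests with type-I error at most $\alpha$. The *Stein exponent* is
$$E_S=\lim_{\alpha\downarrow0}\liminf_{n\to\infty}-\tfrac1n\log\beta_n(\alpha).$$

*Proposition 2:* For two finite-state channels with rational data, no algorithm distinguishes $E_S=0$ from $E_S\ge1$. □

*Proof:* The alternative channel always outputs fair bits. The null channel also outputs fair bits, and it feeds its input to the automaton until a marker arrives. If the automaton then accepts, all later outputs are zero. Otherwise they remain fair.

If $\sup_z\operatorname{acc}(z)=1$, send a word with $\operatorname{acc}(z)\ge1-\alpha$ and then the marker. Accept the null hypothesis when all later outputs are zero. This gives $E_S\ge1$.

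Otherwise $\operatorname{acc}\le1-2\alpha$ for small $\alpha$. Under any policy, the null probability of each event is then at least $2\alpha$ times its probability under the alternative. Applied to the rejection region, this gives $\beta_n(\alpha)\ge1/2$. Hence $E_S=0$. ■

## VII. Conclusion

Every finite family of finite-state channels has optimal Bayesian error exponents with and without feedback. For rational data, these and the horizon-free exponent can be computed to any accuracy. The gain from feedback can thus be approximated, although no algorithm decides whether it is zero. For positive memoryless channels, a single-letter condition characterizes zero gain.

Our bound on the convergence time is very large, because each step of the induction in the Appendix adds further exponentiations. We do not know the true rate of convergence.

## Appendix

We prove Theorem 1 by comparing the game with a copy of itself that takes smaller steps. When increments are simply added, this is the setting of weak approachability [19]. We use two tools from that area: reduction to a scalar payoff along one direction [3], and doubling of variables [6]. The new difficulty is that max-plus multiplication copies some coordinates and erases others, at times the players control. We handle it by induction on the number of coordinates that survive. The notation below is local to the Appendix.

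### A. A Comparison Lemma

Write $[D]=\{1,\dots,D\}$. A *labeled graph* of dimension $D$ is a directed multigraph in which each edge $e$ carries a map $\pi_e:[D]\to[D]$ and a vector $c_e\in[-1,1]^D$. We regard vectors as functions and write $w\pi$ for $w\circ\pi$, so $|w\pi|\le|w|$.

A path $\omega=e_1\cdots e_k$ has the map $\pi_\omega=\pi_{e_1}\circ\cdots\circ\pi_{e_k}$, which is the identity for the empty path. The *rank* of $\omega$ is the size of the image of $\pi_\omega$. It is at most the rank of any subpath.

A point $(q,w)$ is *$R$-near* $(q_0,w_0)$ *along* $\omega$ if $\omega$ leads from $q_0$ to $q$ and $|w-w_0\pi_\omega|\le R$. The radii add when paths are concatenated.

Let $u,v$ be real functions of a vertex and a vector in $\mathbb R^D$. They *separate at* $(q;w,w')$, with *steps* $(\rho,\gamma)$ and *margin* $\eta$, if some edge $e:q\to q'$ satisfies
$$u(q',w\pi_e+\rho c_e)\ge u(q,w)+\eta\rho,\qquad v(q',w'\pi_e+\gamma c_e)\le v(q,w')-\eta\gamma .$$
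They *separate within $R$* of a point if they separate at $(q;w,w')$ whenever $(q,w)$ and $(q,w')$ are $R$-near that point along a common path. Lipschitz constants always refer to the vector argument.

*Lemma 3:* From integers $D,Q\ge1$ and $0\le r\le D$ and a rational $\eta\in(0,1]$, one can compute an integer $R=R(D,Q,r,\eta)\ge1$ with the following property. Take any labeled graph of dimension $D$ with at most $Q$ vertices, and any $\gamma\in(0,1]$. Let $u,v$ be 1-Lipschitz and separate within $R$ of $(q_0,w_0)$, with steps $(1,\gamma)$ and margin $\eta$. Then there is a point $(q,w)$, $R$-near $(q_0,w_0)$ along some $\omega$, at which $\Delta=(u-v)(q,w)-(u-v)(q_0,w_0)$ satisfies
$$\Delta\ge1,\qquad\text{or}\qquad\Delta\ge-R\ \text{ and }\ \operatorname{rank}\omega\le r.\qquad\square$$

Note that $R$ does not depend on $\gamma$. For $r=0$, only the first alternative can occur.

*Proof:* For $r=D$, take the empty path and $R=1$. Assume the lemma for some $r\ge1$ and all $Q,\eta$. We prove it for $r-1$.

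Put $Q'=QD^D$ and $R_0=R(D,Q',r,\eta/10)$. The induction hypothesis can be iterated. Suppose separation holds within $nR_0$ of a point, with margin at least $\eta/10$, on a graph with at most $Q'$ vertices. Apply the hypothesis up to $n$ times, stopping when its second alternative occurs. We obtain $k\in\{1,\dots,n\}$ and a point that is $kR_0$-near along some $\omega$, with
$$k=n\ \text{ and }\ \Delta\ge n,\qquad\text{or}\qquad\operatorname{rank}\omega\le r\ \text{ and }\ \Delta\ge k-1-R_0.\tag{12}$$

We now fix the constants. Let $\lambda=\eta/(2R_0)$ and $\delta=\lambda/4$. Consider 5-Lipschitz functions on at most $Q'$ copies of $[-2,2]^D$ that have absolute value at most 1 at each origin. By rounding on a grid, compute $P$ such that among any $P+1$ of them on a common domain, two are uniformly within $\delta$. Put
$$P'=\lceil21P/\delta\rceil,\quad C=2^{P+P'+1},\quad b_0=\lceil40R_0/\lambda\rceil,\quad b_{j+1}=16Cb_j,$$
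$$W=\lceil30b_{Q'+1}/\eta\rceil,\quad K=2DW^2,\quad R=20W(K+R_0+3).$$

Normalize $(u-v)(q_0,w_0)=0$, and suppose the conclusion fails for $r-1$. Parts 1–3 factor out the $r$ directions that are never erased. Parts 4 and 5 connect the two step sizes and reach a contradiction.

*Part 1 (surviving coordinates):* The induction hypothesis gives a path $\omega_1$ of rank at most $r$ and a point, $R_0$-near along it, with $u-v\ge-R_0$. Since the conclusion fails, the rank is exactly $r$. Let $J$ be the image of $\pi_{\omega_1}$.

Form a new graph with vertices $a=(q,\varphi)$, where $q$ is the endpoint and $\varphi:[D]\to J$ is the map of a path extending $\omega_1$. An edge $e:q\to q'$ keeps its labels and leads from $(q,\varphi)$ to $(q',\varphi\pi_e)$. There are at most $Q'$ vertices. Call $a$ *full* if $\varphi$ is onto $J$. Put $\hat u(a,\xi)=u(q,w_0\varphi+\xi)$, and define $\hat v$ in the same way.

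For vectors of norm at most $R$, the pair $\hat u,\hat v$ separates at every vertex and satisfies $\hat u-\hat v<1$. At vertices that are not full, it satisfies $\hat u-\hat v<-R$. At some point with $|\xi|\le R_0$, we have $\hat u-\hat v\ge-R_0$.

We record one consequence of fullness. Let a path $\omega$ of rank at most $r$ lead from $(q,\varphi)$ to a full vertex $(q',\varphi')$. Then $\varphi$ maps the image of $\pi_\omega$ bijectively onto $J$. Hence, for every $\xi$,
$$\xi\pi_\omega=z\varphi'\quad\text{for some }z\in\mathbb R^J\text{ with }|z|\le|\xi|.\tag{13}$$

*Part 2 (linearization):* For $\zeta\in\mathbb R^J$, let
$$\Phi(a,\xi,\zeta)=\hat u(a,\xi)-\hat v(a,\xi-\zeta\varphi)-|\zeta|_2^2/(2K).$$
Let $\mu(t)$ be the maximum of $\Phi$ subject to $|\xi|\le t$. For $R_0\le t\le R$, we have $-R_0\le\mu(t)\le1+K/2$. Hence $\mu(t+W)\le\mu(t)+1$ for some $t=R_0+iW$ with $0\le i\le K+R_0+1$. For this $t$, we have $t+W+K\le R$.

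Let $(a_2,\xi_2,\zeta_2)$ attain $\mu(t)$, and put $p=\zeta_2/K$. Optimality in $\zeta$ and the Lipschitz bound give $|p|_1\le1$, so $|\zeta_2|\le K$. Define
$$\tilde v(a,\xi)=\hat v(a,\xi-\zeta_2\varphi)+\mu(t)+|\zeta_2|_2^2/(2K).$$
Then $(\hat u-\tilde v)(a_2,\xi_2)=0$. For $|\xi|\le t+W$ and all $z\in\mathbb R^J$,
$$\hat u(a,\xi)-\tilde v(a,\xi-z\varphi)\le1+p\cdot z+|z|_2^2/(2K).\tag{14}$$
Translation by $\zeta_2\varphi$ commutes with motion along edges, so $\hat u,\tilde v$ separate for vectors of norm at most $t+W$. On the same ball, $\hat u-\tilde v<-R+K+R_0\le-10W$ at vertices that are not full.

Apply (12) at $(a_2,\xi_2)$ with $n=2$. By (14), the first alternative is impossible. We obtain a path $\omega$ of rank at most $r$ to a vertex $a_3=(q_3,\varphi_3)$. By the Lipschitz bound, $(\hat u-\tilde v)(a_3,\xi_2\pi_\omega)\ge-5R_0$. Thus $a_3$ is full, and (13) gives $\xi_2\pi_\omega=z_3\varphi_3$ with $|z_3|\le t$.

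Let $U(a,\xi)$ and $V(a,\xi)$ be $\hat u(a,z_3\varphi+\xi)$ and $\tilde v(a,z_3\varphi+\xi)$, each reduced by the constant $\hat u(a_3,z_3\varphi_3)$. For $|\xi|,|\xi'|\le W$, we have:

a) $U,V$ separate at $(a;\xi,\xi')$ with steps $(1,\gamma)$ and margin $\eta$;

b) $U(a,\xi)-V(a,\xi-z\varphi)\le2+p\cdot z$ whenever $|z|\le2W$;

c) $(U-V)(a,0)<-10W$ unless $a$ is full;

d) $U(a_3,0)=0$ and $V(a_3,0)\le5R_0$.

*Part 3 (the quotient):* Put $\psi(\xi)=\frac\eta2|\xi|+3(|\xi|-W)_+$. At a full vertex we have $|z\varphi|=|z|$, and we define
$$F(a,\xi)=\max_z\{U(a,\xi+z\varphi)-\psi(\xi+z\varphi)-p\cdot z\},$$
$$G(a,\xi)=\min_z\{V(a,\xi+z\varphi)+\psi(\xi+z\varphi)-p\cdot z\}.$$
The extrema are attained because $\psi$ eventually has slope above 2. Both functions are 5-Lipschitz, and adding $z\varphi$ to $\xi$ adds $p\cdot z$ to each.

We measure $\xi$ by the seminorm $\|\xi\|=\min_z|\xi+z\varphi|$, which depends on the vertex. It does not increase when $\xi$ is replaced by $\xi\pi_e$ along an edge.

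If $|\xi|\le W/5$, every optimizer in $F$ or $G$ has $\nu:=|\xi+z\varphi|\le W$. To see this, suppose $\nu>W$ and replace $z$ by $(1-\theta)z$ for small $\theta>0$. The penalty falls by at least $3\theta(\nu-|\xi|)$. The other terms change by at most $2\theta(\nu+|\xi|)$, which is smaller because $\nu>5|\xi|$. This contradicts optimality.

By b), if $|\xi|\le W/5$ and $z,z'$ are optimizers for $F$ and $G$ at $(a,\xi)$, then
$$(F-G)(a,\xi)\le2-\tfrac\eta2\big(|\xi+z\varphi|+|\xi+z'\varphi|\big).\tag{15}$$

The *height* of a full vertex is $\max(|F(a,0)|,|G(a,0)|)$. One of the intervals $(b_j,b_{j+1}]$, $0\le j\le Q'$, contains no height. For that $j$, put $b=b_j$ and $S=Cb$. Call a full vertex *good* if its height is at most $b$. By d), $F(a_3,0)\ge0$ and $G(a_3,0)\le5R_0$. Together with (15), this shows that $a_3$ is good.

We claim that, *in the subgraph of good vertices, $F,G$ separate with steps $(1,\gamma)$ and margin $\eta/2$ whenever $\|\xi\|,\|\xi'\|\le S$.*

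By the translation rule, we may assume $|\xi|,|\xi'|\le S$. At a good vertex, $|F|$ and $|G|$ are at most $6S$ on this ball. Let $z$ be optimal for $F(a,\xi)$, and $z'$ for $G(a,\xi')$. By (15), applied at $\xi$ and at $\xi'$, both $|\xi+z\varphi|$ and $|\xi'+z'\varphi|$ are at most $26S/\eta\le W-1$.

Let $e:a\to a'$ be the edge that a) provides for these two vectors. Their successors have norm at most $W$, so
$$(U-V)(a',0)\ge F(a,\xi)-G(a,\xi')+p\cdot(z-z')-2W\ge-14S-4W\ge-10W.$$
By c), $a'$ is full. Along $e$, the two penalties rise by at most $\eta/2$ and $\eta\gamma/2$. Using the same $z$ and $z'$ at $a'$ gives
$$F(a',\xi\pi_e+c_e)\ge F(a,\xi)+\eta/2,\qquad G(a',\xi'\pi_e+\gamma c_e)\le G(a,\xi')-\eta\gamma/2 .$$
In particular, $F(a',0)\ge-11S-5$ and $G(a',0)\le11S+5$. By (15), the height of $a'$ is at most $11S+7\le16S=b_{j+1}$. Hence $a'$ is good, which proves the claim. From now on, all vertices are good.

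*Part 4 (a chain of step sizes):* Put $F_\rho(a,\xi)=\rho F(a,\xi/\rho)$. For $\gamma\le\rho\le1$, the pair $F_\rho,G$ separates with steps $(\rho,\gamma)$ and margin $\eta/2$ when $\|\xi\|,\|\xi'\|\le\rho S$. All these functions obey the same translation rule, so their differences are unchanged by adding $z\varphi$.

Let $\ell_i=2^i\gamma b$. We construct $\gamma=\rho_0\le\rho_1\le\dots\le\rho_I=1$, with $I\ge1$, such that $s_i=\ell_i/\rho_i$ lies in $[b,S/2]$ and
$$|F_{\rho_{i+1}}-F_{\rho_i}|\le\delta\ell_i\qquad\text{when }\|\xi\|\le2\ell_i.\tag{16}$$

For $s\ge b$ and $|\xi|\le2$, let $f_s(a,\xi)=F(a,s\xi)/s$. Then (16) says that $f_{\ell_i/\rho_i}$ and $f_{\ell_i/\rho_{i+1}}$ are within $\delta$. By the choice of $P$, there are $0\le k_1<k_2\le P$ such that $f_{2^{k_1}b}$ and $f_{2^{k_2}b}$ are within $\delta$. Also, $|f_s|\le11$ and the Lipschitz bound give
$$|f_s-f_{s'}|\le21(1-s'/s)\qquad(b\le s'\le s).\tag{17}$$

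By division with remainder, write $\log(1/\gamma)=n(k_2-k_1)+P'\theta$, where $n\ge0$ is an integer and $0\le\theta\le\delta/21$. Starting from $s_0=b$, proceed as follows.

- While $s_i<2^{k_2}b$, keep $\rho$ fixed, so that $s_i$ doubles.
- On the first $n$ occasions when $s_i=2^{k_2}b$, multiply $\rho$ by $2^{k_2-k_1}$. Then $\ell_i/\rho_{i+1}=2^{k_1}b$, so (16) holds.
- On the next occasion, multiply $\rho$ by $2^\theta$ for $P'$ consecutive steps, and stop. Here (16) follows from (17), since $1-2^{-\theta}\le\theta$.

At the end $\rho_I=1$, and throughout $b\le s_i\le2^{P+P'}b=S/2$.

*Part 5 (the contradiction):* Let $M_i$ be the maximum of $F_{\rho_i}-G$ over $\|\xi\|\le\ell_i$. We show by induction on $i$ that
$$M_{i+1}\ge M_i+\lambda\ell_i,\qquad0\le i<I.\tag{18}$$
The pair $F_{\rho_i},G$ separates on $\|\xi\|\le2\ell_i$, because $2\ell_i\le\rho_iS$.

For $i=0$, both steps equal $\gamma$. Start at a maximizer for $M_0$ and follow $b$ separating edges with $\xi'=\xi$. Each edge raises $F_\gamma-G$ by at least $\eta\gamma$ and the seminorm by at most $\gamma$. By (16), $M_1\ge M_0+(\eta-\delta)\ell_0$, which gives (18).

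For $i\ge1$, start at a maximizer for $M_i$. Measure vectors in units of $\rho_i$, and the functions $F_{\rho_i},G$ in units of $5\rho_i$. They become 1-Lipschitz, with steps $(1,\gamma/\rho_i)$ and margin $\eta/10$. Apply (12) with $n=\lfloor s_i/R_0\rfloor\ge s_i/(2R_0)$. In the original units, we obtain a point that is $kR_0\rho_i$-near the maximizer. Its seminorm is at most $2\ell_i$, and there
$$F_{\rho_i}-G\ge M_i+5\rho_i(k-2R_0)\ge M_i+5k\rho_i-\lambda\ell_i/4.\tag{19}$$
The last inequality uses $s_i\ge b_0\ge40R_0/\lambda$.

Suppose $k<s_i/(2R_0)$. Then $k<n$, so the path has rank at most $r$. By (13), the seminorm of the new point is at most $kR_0\rho_i<\ell_{i-1}$. Now (16) and (19) give
$$M_{i-1}\ge M_i-\lambda\ell_i/4-\delta\ell_{i-1}=M_i-\tfrac34\lambda\ell_{i-1},$$
contrary to (18) for $i-1$.

Hence $k\ge s_i/(2R_0)$, and $5k\rho_i\ge5\lambda\ell_i$. Inequalities (16) and (19) now yield (18).

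Finally, $M_0\ge\gamma F(a_3,0)-G(a_3,0)\ge-5R_0$ and $\ell_{I-1}=s_I/2\ge b/2$. By (18),
$$M_I\ge-5R_0+\lambda b/2\ge15R_0 .$$
But $\rho_I=1$ and $\ell_I\le S\le W/5$, so (15) gives $M_I\le2$. This contradiction proves the lemma. ■

### B. Proof of Theorem 1

*Part 1 (graph form):* Represent a position by its set $q\subseteq[d]$ of finite coordinates and a vector $w\in\mathbb R^d$ whose other coordinates are ignored. Given $q$ and a matrix $B$, let $q'$ be the set of finite coordinates after multiplication.

Consider every choice of predecessors $\pi(j)\in q$, for $j\in q'$, such that $B_{\pi(j)j}$ is finite. These are the possible survivor choices of the Viterbi algorithm. Each defines an edge $q\to q'$ with $c_j=B_{\pi(j)j}$. Outside $q'$, put $\pi(j)=j$ and $c_j=0$.

For nondecreasing $f$, the value $f(w\otimes B)$ is the maximum of $f(q',w\pi+c)$ over these edges. On such functions, $T$ therefore agrees with $T_1$, where
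$$T_\gamma f(q,w)=\Lambda_q\Big(\big(f(q_e,w\pi_e+\gamma c_e)\big)_e\Big).\tag{20}$$
Here $e$ runs over the edges leaving $q$, $q_e$ is the endpoint of $e$, and $\Lambda_q$ is a finite expression in minima and maxima.

Let $n\le n'$ and $\gamma=n/n'$. By homogeneity, the theorem asserts that
$$|T_1^ng-T_\gamma^{n'}g|\le\epsilon n.\tag{21}$$
We prove (21) for all operators of the form (20) on at most $2^d$ vertices and all real 1-Lipschitz $g$. This suffices. Indeed, these operators commute with the truncation $g\mapsto\max(g,-c)$, and we may let $c\to\infty$.

*Part 2 (removing periodicity):* At each vertex, a power of $T_0$ is a min–max expression in the values $f(q',w\pi)$. There are at most $2^dd^d$ such values. Every such expression is a minimum of maxima over subsets of them, so the number of distinct powers has a computable bound $b$. For $m=b!$, we have $T_0^{2m}=T_0^m$.

The operator $T_{\gamma/m}^m$ again has the form (20), with paths of length $m$ as its edges. Replace $T_\gamma$ by this operator, $g$ by $g(m\,\cdot)/m$, and $n,n'$ by $n/m,n'/m$. It remains to prove (21) for all large $n\le n'$ when $T_0^2=T_0$.

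Each $T_\gamma$ is nonexpansive in the supremum norm and preserves 1-Lipschitz functions. On such functions it differs from $T_0$ by at most $\gamma$. Hence $|T_\gamma^2g-T_\gamma g|\le3\gamma$, and for all $j\ge1$,
$$|T_\gamma^{j+1}g-T_\gamma^jg|\le3\gamma,\qquad|T_\gamma^jg-T_0g|\le3j\gamma.\tag{22}$$
The same bounds hold with $1$ in place of $\gamma$.

*Part 3 (comparison):* Assume $\epsilon\le1$ is rational, and put $\eta=\epsilon/4$. Add a coordinate $t$ that every $\pi_e$ fixes and whose increment on every edge is $-1$. Define
$$u(q,w,t)=\max_{j\ge1}\{T_1^jg(q,w)-4|t-j|\}-\eta t-(6-\eta)(t-n)_+,$$
$$v(q,w,t)=\min_{j\ge1}\{T_\gamma^jg(q,w)+4|t-j\gamma|\}+\eta t .$$
Both functions are 11-Lipschitz in $(w,t)$. By (22),
$$u-v\le6\min(t_+,n).\tag{23}$$

For $t\ge2$, (22) shows that neither extremum is attained at $j=1$. Using index $j-1$ after one step gives
$$T_1u\ge u+\eta,\qquad T_\gamma v\le v-\eta\gamma\qquad(t\ge2).$$
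A min–max expression $\Lambda$ has the following property, by induction on its length. If $\Lambda(f)\ge\alpha$ and $\Lambda(f')\le\alpha'$, then some index $e$ satisfies both $f_e\ge\alpha$ and $f'_e\le\alpha'$. Hence $u,v$ separate, with steps $(1,\gamma)$ and margin $\eta$, at any two vectors whose last coordinates are at least 2.

Apply Lemma 3 to $u/11$ and $v/11$, with $R=R(d+1,2^d,0,\eta/11)$. For every point with $t\ge R+2$, there is another point where $u-v$ is larger by at least 11. A point within 1 of the finite supremum of $u-v$ therefore has $t<R+2$. By (23), this supremum is at most $6R+13$.

Evaluating at $t=n$, with indices $j=n$ and $j=n'$, gives
$$T_1^ng-T_\gamma^{n'}g\le2\eta n+6R+13 .$$
The right side is at most $\epsilon n$ once $n\ge(12R+26)/\epsilon$. Exchanging minima and maxima in (20) and replacing $g$ by $-g$ gives the opposite inequality. This proves (21). ■

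## References

[1] M. Akian, S. Gaubert, L. Marchesini, and I. Morris, "Continuity and approximability of competitive spectral radii," arXiv:2505.22468, 2025.

[2] E. Asarin, J. Cervelle, A. Degorre, C. Dima, F. Horn, and V. Kozyakin, "Entropy games and matrix multiplication games," in *Proc. STACS*, 2016; arXiv:1506.04885.

[3] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, vol. 6, pp. 1–8, 1956.

[4] H. Chernoff, "A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations," *Ann. Math. Statist.*, vol. 23, pp. 493–507, 1952.

[5] T. Colcombet and L. Daviaud, "Approximate comparison of distance automata," in *Proc. STACS*, 2013.

[6] M. G. Crandall, H. Ishii, and P.-L. Lions, "User's guide to viscosity solutions of second order partial differential equations," *Bull. Amer. Math. Soc.*, vol. 27, pp. 1–67, 1992.

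[7] L. Daviaud, P. Guillon, and G. Merlet, "Comparison of max-plus automata and joint spectral radius of tropical matrices," in *Proc. MFCS*, 2017; arXiv:1612.02647.

[8] D. Elkouss and D. Pérez-García, "Memory effects can make the transmission capability of a communication channel uncomputable," *Nature Commun.*, vol. 9, art. 1149, 2018.

[9] R. G. Gallager, *Information Theory and Reliable Communication*. New York: Wiley, 1968.

[10] H. Gimbert and Y. Oualhadj, "Probabilistic automata on finite words: Decidable and undecidable problems," in *Proc. ICALP*, 2010, pp. 527–538.

[11] M. Hayashi, "Discrimination of two channels by adaptive methods and its application to quantum system," *IEEE Trans. Inf. Theory*, vol. 55, no. 8, pp. 3807–3820, Aug. 2009.

[12] G. Imbens, C. Qin, and S. Wager, "Admissibility of completely randomized trials: A large-deviation approach," preprint, 2025. This work improves on static sampling in Gaussian best-arm identification by a final adaptive stage, an idea also used in the proof of Theorem 5.

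[13] J. Komiyama, T. Tsuchiya, and J. Honda, "Minimax optimal algorithms for fixed-budget best arm identification," in *Proc. NeurIPS*, 2022.

[14] O. Madani, S. Hanks, and A. Condon, "On the undecidability of probabilistic planning and related stochastic optimization problems," *Artif. Intell.*, vol. 147, pp. 5–34, 2003.

[15] P. Mitran and A. Kavčić, "Error exponents for finite-hypothesis channel identification," *IEEE Trans. Inf. Theory*, vol. 52, no. 1, Jan. 2006.

[16] S. Nitinawarat, G. K. Atia, and V. V. Veeravalli, "Controlled sensing for multihypothesis testing," *IEEE Trans. Autom. Control*, vol. 58, no. 10, pp. 2451–2464, Oct. 2013.

[17] A. Paz, *Introduction to Probabilistic Automata*. New York: Academic, 1971.

[18] R. M. Starr, "Quasi-equilibria in markets with non-convex preferences," *Econometrica*, vol. 37, pp. 25–38, 1969.

[19] N. Vieille, "Weak approachability," *Math. Oper. Res.*, vol. 17, pp. 781–791, 1992.

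[20] S. Vijayan, "Towards minimax optimal algorithms for active simple hypothesis testing," arXiv:2504.19014, 2025.
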